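# SIZE-INDEPENDENT LIPSCHITZ BOUNDS FOR FREE ENERGIES AND SPECTRA OF MOLECULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuous invariants of molecular graphs are useful to the extent that nearby molecules have nearby properties. This principle has been tested on databases of small molecules. We prove it for the many-electron Schrödinger Hamiltonian with full Coulomb interactions, with constants independent of the number of atoms. For nuclei of bounded charge kept a fixed distance apart, we show that (1) the free energy changes by at most a constant times the total displacement of the atoms, (2) inserting or deleting an atom changes it by at most a constant, (3) its Hessian is bounded above, and (4) all excitation energies obey one common relative Lipschitz bound. The first three statements hold at zero temperature in free space, and at positive temperature in any container filled by the material. No spectral gap, periodicity or mean-field approximation is assumed. The main tool is an inequality valid for every quantum state: the energy stored in any unit ball is bounded by a constant times one plus the excess free energy of the state.

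## 1 MOTIVATIONS FOR SIZE-INDEPENDENT STRUCTURE-PROPERTY BOUNDS

A molecular graph $G\subset\mathbb R^3$ has $m$ unordered vertices $R_1,\dots,R_m$ labelled by atomic numbers $Z_1,\dots,Z_m$. In quantum mechanics these labelled vertices determine the Hamiltonian, so the edges play no further role below.

The paper *Complete and continuous representations of Euclidean graphs*, cited here as [CCR], equips spaces of such graphs with computable metrics. Its purpose is to study properties as functions on these spaces. Problem 2.1 of [CCR] asks for $\varepsilon$ and $\lambda$ such that a perturbation of size $\varepsilon$ of *any* molecule changes a given property by at most $\lambda\varepsilon$. The free energy is singled out as the most important case. The values reported there are measured on nearest neighbours in the QM9 database (Ramakrishnan et al., 2014), whose molecules have at most 29 atoms.

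Such measurements do not say what happens for a protein or a grain of a crystal. For fixed $m$, finiteness of a Lipschitz constant is a matter of standard perturbation theory. The real question is whether one constant serves all sizes.

**Problem 1.1.** *For the exact quantum-mechanical free energy, find a constant $\lambda$, independent of the number and arrangement of the atoms, with the following properties.*

***(a) Displacement:*** *moving the atoms by vectors $u_j$ changes the free energy by at most $\lambda\sum_j|u_j|$.*

***(b) Composition:*** *inserting or deleting one atom changes it by at most $\lambda$.*

***(c) Curvature:*** *near any geometry it exceeds a linear approximation by at most $\lambda\sum_j|u_j|^2$.*

***(d) Excited states:*** *a version of (a) holds simultaneously for all energy levels.*

The obstacle is the long range of the Coulomb force. Neutrality and separation of the charges do not suffice.

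**Example 1.2** (fixed point charges violate (a) and (b))**.** Put charges $+1$ at $(i,j,0)$ and $-1$ at $(i,j,L)$ for integers $0\le i,j\le L$. The lower layer exerts on the charge at the origin a force of size at least $\sum_{(i,j)\ne0}i(i^2+j^2)^{-3/2}\ge c\log L$. The upper layer exerts a force of size at most 4. Deleting the neutral pair at $(0,0,0)$ and $(0,0,L)$ changes the energy by an amount of order $L$.

A solution must therefore show that electrons always rearrange to prevent such fields. This must hold in metals and insulators, and at surfaces and corners as well as in the bulk.

Theorem 4.2 solves Problem 1.1 for nuclei of bounded charge and bounded-below separation. Section 2 compares it with earlier work. Section 3 defines the model and states the underlying inequality. Section 4 states the continuity results, including a bound in the metric of [CCR]. The appendices contain all proofs.

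## 2 PAST WORK ON ENERGY LANDSCAPES AND LARGE COULOMB SYSTEMS

**Geometric invariants.** Widdowson & Kurlin (2023) and [CCR] bound the change of an invariant by the displacement of the atoms. They do not prove bounds on physical properties.

**Systems of fixed size.** Hunziker (1986) obtained regularity of molecular energy levels by deforming space together with the nuclei. We use his deformation in Lemma B.1. Garrigue (2020) studies the dependence of the energy on the potential, and Fournais & Sørensen (2018) give pointwise bounds on electron densities. These works do not control their constants as the system grows.

**Large quantum systems.** Stability of matter (Dyson & Lenard, 1967; Lieb & Thirring, 1975) bounds the total energy linearly in $m$. It controls averages over the atoms but no individual atom. Fefferman (1985) proved that the free energy per volume of a crystal converges.

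The closest result to ours is by Hainzl et al. (2009, Theorem 6). They show that this limit is unchanged by perturbations that, in balls of radius $L$, have total displacement $o(L^{6/5})$ and total defect charge $o(L)$. They remark that these conditions are probably not optimal. Theorem 4.2(a) is a non-asymptotic estimate for arbitrary geometries, and it replaces both thresholds by $o(L^3)$. The settings differ somewhat: they use the grand canonical ensemble, while we fix the electron number and keep the nuclei away from the walls.

**Approximate and classical models.** Uniform local bounds are known in Thomas–Fermi–von Weizsäcker theory (Catto et al., 1998; Nazar & Ortner, 2017) and for the classical Coulomb gas (Armstrong & Serfaty, 2021; Thoma, 2022). The averaging in Lemma A.3 is a quantum counterpart of Thoma's isotropic averaging, which is related to an earlier argument of Lieb.

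**Ionization.** Testing the Hamiltonian with a weight on one electron is classical; see Lieb (1984). Solovej (2003) proved screening estimates for Hartree–Fock atoms. OpenAI (2026) announces, for the full Hamiltonian, that a molecule binds at most $\sum Z_j+Cm$ electrons and that neutral atoms have bounded ionization energy. Those statements concern ground states and are uniform in the nuclear charges. Ours require bounded charges, but are uniform in $m$ and cover thermal and excited states. We use no result from that preprint.

## 3 A LOCAL ENERGY INEQUALITY FOR ALL QUANTUM STATES

Fix parameters $0<a\le1$ and $\ell,T_0>0$, and integers $Z_{\max},q\ge1$. The letters $c,C$ denote positive constants that depend **only on these five parameters**. Write $B(y,r)$ for an open ball.

**Definition 3.1** (admissible systems)**.** A *molecule* $G$ consists of $m\ge1$ points $R_j$ with $|R_j-R_k|\ge a$ for $j\ne k$, and integers $1\le Z_j\le Z_{\max}$. Put $Q=\sum_j Z_j$. Let $0\le T\le T_0$ be a temperature. An open set $\Omega\subset\mathbb R^3$ is an *admissible container* if it contains all balls $B(R_j,a/2)$ and, when $T>0$, lies in $\bigcup_jB(R_j,\ell)$.

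At $T=0$ the choice $\Omega=\mathbb R^3$ is allowed. No regularity of $\partial\Omega$ is required.

Let $V(x)=\sum_jZ_j/|x-R_j|$. The Hamiltonian of $N\ge0$ electrons is
$$H_N(G)=\sum_{i=1}^N\bigl(-\Delta_i-V(x_i)\bigr)+\sum_{i<k}\frac1{|x_i-x_k|}+\sum_{j<k}\frac{Z_jZ_k}{|R_j-R_k|}.$$
It acts on $\mathcal H_N=\bigwedge^NL^2(\Omega;\mathbb C^2)$ with Dirichlet boundary conditions. A *state* is a positive trace-class operator $\sigma$ of finite kinetic energy. For trace one, its entropy is $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$. The *free energy* and the *excess free energy* of $\sigma$ are
$$F_N(G)=\inf_{\operatorname{tr}\sigma=1}\bigl(\operatorname{tr}H_N\sigma-TS(\sigma)\bigr),\qquad K[\sigma]=\operatorname{tr}H_N\sigma-TS(\sigma)-F_N\ge0.$$
Thus $F_N=-T\log\operatorname{tr}e^{-H_N/T}$ for $T>0$, and $F_N$ is the ground state energy for $T=0$. For bounded $\Omega$ the infimum is attained. We call a minimizer an *equilibrium state*.

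**Definition 3.2** (local energy)**.** For electron positions $X=(x_1,\dots,x_N)$ and $y\in\mathbb R^3$, put
$$\phi(x)=V(x)-\sum_i\frac1{|x-x_i|},\qquad D_y=\sum_i(1+|x_i-y|)^{-4},\qquad Y_y=1+D_y+\int_{B(y,4)}|\phi|.$$
Let $U_y$ be the sum of inverse distances over all pairs of particles, electrons or nuclei, that lie in $B(y,1)$. The *local energy* of a wave function $\psi$ is
$$\mathcal E_y[\psi]=\int\Bigl(\sum_{i:\,x_i\in B(y,1)}|\nabla_i\psi|^2+(U_y+Y_y^2)|\psi|^2\Bigr)dX.$$
It extends linearly to states.

The potential $\phi$ includes all charges, however distant, and is not averaged over $X$. So $\mathcal E_y$ detects large fields created far away, as well as their fluctuations.

**Theorem 3.3** (local energy inequality)**.** *Let $G$ be a molecule in a bounded admissible container, and put $I_N=F_{N-1}-F_N$.*

***(a)*** *We have $I_N\ge-C$ for $1\le N\le Q+q+1$, and $I_N\le C$ for $N\ge\max\{1,Q-q\}$.*

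***(b)*** *If $|N-Q|\le q$, then every state $\sigma$ of trace one satisfies*
$$\mathcal E_y[\sigma]\le C\,(1+K[\sigma])\qquad\text{for all }y\in\mathbb R^3.$$

The proof has three stages.

1. Inserting one electron bounds $\phi$ from above. Removing one bounds $\phi$ from below where electrons are present. Together these bound the local number of electrons.
2. A random walk is stopped when a measurement detects an electron near it. This carries the lower bound on $\phi$ to all of space. The entropy cost of the measurements is paid for by the positive charge of the nuclei.
3. The resulting estimate is applied to the perturbed Hamiltonians $H_N-tY_y$. This turns a bound on $Y_y$ into a bound on $Y_y^2$, which then controls the rest of $\mathcal E_y$.

## 4 LIPSCHITZ CONTINUITY OF FREE ENERGIES AND SPECTRA

**Definition 4.1** (edit distance)**.** A *matching* between molecules $G,G'$ is a bijection from some atoms of $G$ to some atoms of $G'$ that preserves atomic numbers. Its *cost* is the sum of distances between matched atoms plus the total number of unmatched atoms. Let $\operatorname{cost}(G,G')$ be the least cost. Let $d(G,G')$ be the infimum of $\operatorname{cost}(f(G),G')$ over isometries $f$.

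This is an Earth Mover's Distance that allows creation and deletion of atoms. Write $G+u$ for the molecule with nuclei at $R_j+u_j$. At $T=0$, let $0=e_0(G)\le e_1(G)\le\cdots$ be the min-max values of $H_N(G)-F_N(G)$. In a bounded container these *excitation energies* list the whole spectrum.

**Theorem 4.2** (solution of Problem 1.1)**.** *There are $\lambda,\varepsilon_0>0$, depending only on $a,Z_{\max},\ell,T_0,q$, with the following properties. Let $\Omega$ be admissible for $G$, and let $|N-Q|\le q$.*

***(a)*** *If $\Omega$ is also admissible for $G'$, and $N'-Q'=N-Q$ with $N'\ge0$, then*
$$|F_N(G)-F_{N'}(G')|\le\lambda\operatorname{cost}(G,G').$$

***(b)*** *There are vectors $f_j$ with $|f_j|\le\lambda$ such that, whenever $\max_j|u_j|\le\varepsilon_0$,*
$$F_N(G+u)\le F_N(G)-\sum_jf_j\cdot u_j+\lambda\sum_j|u_j|^2.$$

***(c)*** *If $T=0$ and $\max_j|u_j|\le\varepsilon_0$, then for every $k\ge0$,*
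$$\Bigl|\log\frac{1+e_k(G+u)}{1+e_k(G)}\Bigr|\le\lambda\sum_j|u_j|.$$

Wherever $F_N$ is differentiable, $f_j$ is the force on the $j$-th nucleus.

For $T=0$ and $\Omega=\mathbb R^3$, these quantities are isometry invariants. Put $E(G)=F_Q(G)$. The *ionization energy* is $I_Q$, the *electron affinity* is $I_{Q+1}$, and the *fundamental gap* is their difference. At a nuclear temperature $\tau>0$, the *vibrational free energy* is $-\tau\log\mathbb E\,e^{-E(G+u)/\tau}$, where the $u_j$ are independent and uniform in $B(0,a/4)$.

We also use the invariant $\mathrm{SDD}(G;4)$ and its bottleneck metric $\mathrm{SBM}$ from [CCR, Definitions 3.3 and B.3]. We take Euclidean distances and match only atoms of equal atomic number. Just one consequence of those definitions is needed. If $\mathrm{SBM}\le\varepsilon$, then for any four atoms of $G$ there is a bijection $G\to G'$ that preserves atomic numbers and changes every distance to these four atoms by at most $\varepsilon$.

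For non-planar $G$, define the *aspect ratio* $\theta(G)=\operatorname{diam}(G)/s$. Here $s$ is the least singular value of the matrix $(p_1-p_0,p_2-p_0,p_3-p_0)$, maximized over atoms $p_0,\dots,p_3$.

**Corollary 4.3** (structure-property bounds for all sizes)**.** *There is $\lambda=\lambda(a,Z_{\max})$ such that the following holds. Let $P$ be the energy $E$, the ionization energy, the electron affinity, the fundamental gap, or the vibrational free energy at any $\tau$.*

***(a)*** *All molecules satisfy $|P(G)-P(G')|\le\lambda\,d(G,G')$.*

***(b)*** *If $G,G'$ have the same composition with $m$ atoms and $G$ is non-planar, then*
$$\frac{|P(G)-P(G')|}m\le36\,\lambda\,\theta(G)^2\;\mathrm{SBM}\bigl(\mathrm{SDD}(G;4),\mathrm{SDD}(G';4)\bigr).$$

## 5 CONSEQUENCES FOR ENERGY LANDSCAPES AND A DISCUSSION OF SIGNIFICANCE

Corollary 4.3 gives a guarantee that no finite dataset can give. Predicting $P(G)$ by its value at a known molecule $G'$ has error at most $\lambda d(G,G')$, even for sizes and compositions never sampled. Likewise, an energy barrier of height $h$ lies at distance at least $h/\lambda$ from the minimum that it surrounds.

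At a local minimum, Theorem 4.2(b) forces $f_j=0$, and the Hessian, where it exists, is at most $2\lambda$. Hence the harmonic frequencies of all stable molecules obeying Definition 3.1 have a common upper bound, including those of collective polar modes. Their zero-point vibrational energy is therefore $O(m)$.

The results have three limitations. The constants are not optimized and are not meant to compete numerically with values fitted on QM9. The theorems concern the exact nonrelativistic model, whereas QM9 was computed with approximations. Finally, positive electronic temperature requires a container without large voids. Some such condition is necessary: in a ball of radius $L\to\infty$, a fixed molecule has $F_N=-3NT\log L+O(1)$, so adding a neutral atom changes the free energy by an unbounded amount.

## REFERENCES

[CCR] Anonymous. Complete and continuous representations of Euclidean graphs. Manuscript under double-blind review.

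S. Armstrong and S. Serfaty. Local laws and rigidity for Coulomb gases at any temperature. *Ann. Probab.* 49, 2021.

I. Catto, C. Le Bris, and P.-L. Lions. *The Mathematical Theory of Thermodynamic Limits: Thomas–Fermi Type Models*. Oxford, 1998.

H. Cycon, R. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

F. Dyson and A. Lenard. Stability of matter I. *J. Math. Phys.* 8, 1967.

C. Fefferman. The thermodynamic limit for a crystal. *Comm. Math. Phys.* 98, 1985.

S. Fournais and T. Ø. Sørensen. Pointwise estimates on derivatives of Coulombic wave functions and their electron densities. arXiv:1803.03495, 2018.

L. Garrigue. Some properties of the potential-to-ground state map in quantum mechanics. arXiv:2012.04054, 2020.

C. Hainzl, M. Lewin, and J. P. Solovej. The thermodynamic limit of quantum Coulomb systems. Part II. Applications. *Adv. Math.* 221, 2009.

W. Hunziker. Distortion analyticity and molecular resonance curves. *Ann. Inst. H. Poincaré Phys. Théor.* 45, 1986.

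E. H. Lieb. Bound on the maximum negative ionization of atoms and molecules. *Phys. Rev. A* 29, 1984.

E. H. Lieb and W. Thirring. Bound for the kinetic energy of fermions which proves the stability of matter. *Phys. Rev. Lett.* 35, 1975.

F. Q. Nazar and C. Ortner. Locality of the Thomas–Fermi–von Weizsäcker equations. *Arch. Ration. Mech. Anal.* 224, 2017.

OpenAI. Uniform excess charge for Coulomb molecules and the outer radius of neutral atoms. Preprint, github.com/openai/math, 2026.

R. Ramakrishnan, P. Dral, M. Rupp, and O. A. von Lilienfeld. Quantum chemistry structures and properties of 134 kilo molecules. *Scientific Data* 1, 2014.

J. P. Solovej. The ionization conjecture in Hartree–Fock theory. *Ann. of Math.* 158, 2003.

E. Thoma. Overcrowding and separation estimates for the Coulomb gas. arXiv:2210.05902, 2022.

A. Wehrl. General properties of entropy. *Rev. Mod. Phys.* 50, 1978.

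D. Widdowson and V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

## A PROOF OF THE LOCAL ENERGY INEQUALITY FROM SECTION 3

Here $\Omega$ is bounded, and states may have any trace $|\sigma|=\operatorname{tr}\sigma$. We extend the definitions homogeneously:
$$S(\sigma)=-\operatorname{tr}\sigma\log(\sigma/|\sigma|),\qquad K[\sigma]=\operatorname{tr}H_N\sigma-TS(\sigma)-F_N|\sigma|\ge0.$$
Write $\langle f\rangle_\sigma=\operatorname{tr}f\sigma$. For a function of $X$, the symbol $\nabla$ is the gradient in all electron positions. The quadratic form $H_N[\psi]$ is also used on functions that are not antisymmetric.

Let $v(x)=\sum_{j:\,|x-R_j|<3}Z_j/|x-R_j|$. Its integral over any unit ball is at most $C$. We use three standard facts.

**Localization** (the IMS formula; Cycon et al., 1987). For real bounded Lipschitz $g$,
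$$H_N[g\psi]=\operatorname{Re}H_N(g^2\psi,\psi)+\int|\nabla g|^2|\psi|^2.\tag{1}$$

**Entropy** (Wehrl, 1978). Entropy is subadditive on tensor products. Also, if $\sum_\alpha A_\alpha^*A_\alpha=1$ and $\sigma_\alpha=A_\alpha\sigma A_\alpha^*$, then
$$S(\sigma)\le\sum_\alpha S(\sigma_\alpha)+\sum_\alpha|\sigma_\alpha|\log\frac{|\sigma|}{|\sigma_\alpha|}.\tag{2}$$
This is the mixing inequality for $\sigma=\sum\sigma^{1/2}A_\alpha^*A_\alpha\sigma^{1/2}$, whose summands have the same nonzero eigenvalues as the $\sigma_\alpha$.

In particular, let $g_\alpha$ be finitely many real symmetric Lipschitz functions with $\sum g_\alpha^2=1$. For $\sigma_\alpha=g_\alpha\sigma g_\alpha$, formulas (1) and (2) give
$$\sum_\alpha K[\sigma_\alpha]\le K[\sigma]+\Bigl\langle\sum_\alpha|\nabla g_\alpha|^2\Bigr\rangle_\sigma+T\sum_\alpha|\sigma_\alpha|\log\frac{|\sigma|}{|\sigma_\alpha|}.\tag{3}$$
Any probabilities $p_0,p_1,\dots$ satisfy $\sum p_k\log(1/p_k)\le\sum(k+1)p_k$, by comparison with the distribution $2^{-k-1}$.

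**One electron.** If $\tau$ is a one-electron state supported in a ball of radius 2, then
$$TS(\tau)+\langle v\rangle_\tau\le\tfrac12\operatorname{tr}(-\Delta\tau)+C|\tau|.\tag{4}$$
Indeed, Hardy's inequality near each nucleus and the separation of the nuclei give $v\le-\frac14\Delta+C$. The Gibbs variational principle for $-\frac14\Delta$ on the ball at temperature $T_0$ bounds the entropy term.

### A.1 Perturbed Hamiltonians and insertion of an electron

Let $b\ge1$. Call a family of bounded real symmetric functions $W_N(X)$, $N\ge0$, *$b$-regular* if $|W_{N+1}(x,X)-W_N(X)|\le b$ everywhere. Up to and including Proposition A.6, we replace $H_N$ by $H_N+W_N$, and $F_N,I_N,K$ refer to this family. The constants $c,C$ do not depend on $b$ or $W$. Let $N\ge1$.

For $y\in\mathbb R^3$, define
$$r_y(X)=\Bigl(1+\sum_i|x_i-y|^{-4}\Bigr)^{-1/4}.$$
Then $r_y\le1$ and $r_y\le|x_i-y|$ for all $i$. Moreover, $|\nabla r_y|^2=\sum_i(r_y/|x_i-y|)^{10}\le1$. We will need
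$$\int_{B(y,1)}r_z^{-2}\,dz\le C(1+D_y)^{2/3}.\tag{5}$$
To prove this, take $0<\delta\le1$ and write
$$r_z^{-2}\le\sum_{|x_i-z|<\delta}|x_i-z|^{-2}+\Bigl(1+\sum_{|x_i-z|\ge\delta}|x_i-z|^{-4}\Bigr)^{1/2}.$$
By Cauchy–Schwarz, the integral in (5) is at most $C\delta D_y+C(1+D_y/\delta)^{1/2}$. Choose $\delta=(1+D_y)^{-1/3}$.

**Lemma A.1** (insertion)**.** *If $0<|y-R_j|<a/4$ for some $j$, then every state satisfies*
$$\bigl\langle\phi(y)-v(y)-I_{N+1}-b-Cr_y^{-2}\bigr\rangle_\sigma\le K[\sigma].$$

*Proof.* Fix a real radial normalized $u\in C_c^\infty(B(0,a/4))$ and a spin direction. Put $u_r(x)=r^{-3/2}u((x-y)/r)$. For $\psi\in\mathcal H_N$, set
$$\tilde\psi(x_0,X)=u_{r_y(X)}(x_0)\,\psi(X).$$
Wherever $\tilde\psi\ne0$, the point $x_0$ lies in $\Omega$ and is strictly closer to $y$ than every other electron. The $N+1$ terms in the antisymmetrization of $\tilde\psi$ thus have disjoint supports. Their signed sum divided by $\sqrt{N+1}$ defines an isometry $A:\mathcal H_N\to\mathcal H_{N+1}$ with $H_{N+1}[A\psi]=H_{N+1}[\tilde\psi]$.

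First let $\psi$ be smooth and compactly supported away from the sets $\{x_i=y\}$. We have $\int u_r\partial_ru_r=0$ and $\|\nabla u_r\|^2+\|\partial_ru_r\|^2=Cr^{-2}$. Since $|\nabla r_y|\le1$, the kinetic energy increases by at most $C\int r_y^{-2}|\psi|^2$.

By Newton's theorem, the new electron interacts like a point charge at $y$ with the old electrons and with all nuclei at distance at least 3 from $y$. Dropping its attraction to the other nuclei gives
$$H_{N+1}[A\psi]\le H_N[\psi]+\int\bigl(Cr_y^{-2}+b+v(y)-\phi(y)\bigr)|\psi|^2.$$
The excluded sets have codimension 3, so such $\psi$ are dense in the form domain. The right side is continuous there by Hardy's inequality, and the estimate extends to the whole form domain. Finally, $A\sigma A^*$ has the same entropy as $\sigma$. Use it as a trial state for $F_{N+1}=F_N-I_{N+1}$. ∎

In Lemmas A.2–A.5 we assume that
$$I_{N+1}\le\mu+b\quad\text{and}\quad I_N\ge\mu-b\qquad\text{for some }\mu\ge0.\tag{6}$$
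The constants do not depend on $\mu$. For a symmetric function $f(X)$, write $f\preceq B$ if
$$\langle f\rangle_\sigma\le B\,(b|\sigma|+K[\sigma])\quad\text{for all states }\sigma.$$

Let $n_y$ count the electrons in $B(y,1)$. Let $M\ge1$ be the least number such that $n_y\preceq M$ for all $y$. It is finite because $n_y\le N$. Since $D_y\le C\int(1+|z-y|)^{-4}n_z\,dz$, we get
$$D_y\preceq CM,\qquad(1+D_y)^{2/3}\le M^{2/3}+M^{-1/3}(1+D_y)\preceq CM^{2/3}.\tag{7}$$

**Lemma A.2** (upper bound on the potential)**.** *For every $y\in\mathbb R^3$, the function $P_y=\int_{B(y,4)}(\phi-\mu)_+$ satisfies $P_y\preceq CM^{2/3}$.*

*Proof.* First take $y$ as in Lemma A.1. Put $r=r_y$ and
$$f=\phi(y)-v(y)-\mu-2b,\qquad\vartheta=\tfrac\pi2\min\{1,(r^2f)_+\}.$$
We have $|\nabla f|\le r^{-2}$, so $|\nabla(r^2f)|\le1+2r|f|$. This is bounded for fixed $N$ and $G$, and is at most $3/r$ where $0<r^2f<1$. Hence $\vartheta$ is Lipschitz and $|\nabla\vartheta|\le C/r$. Also $f_+\le f\sin^2\vartheta+r^{-2}$.

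Apply Lemma A.1 to $(\sin\vartheta)\sigma(\sin\vartheta)$, and apply (3) to the pair $\sin\vartheta,\cos\vartheta$. The entropy term is at most $T_0|\sigma|\log2$. We obtain $\langle f_+\rangle_\sigma\le K[\sigma]+C\langle r^{-2}\rangle_\sigma$. Integrating in $y$ and using (5) and (7) gives
$$\Pi_j:=\int_{B(R_j,a/4)}(\phi-\mu)_+\preceq CM^{2/3}.$$

For each $X$, the function $(\phi-\mu)_+$ is subharmonic away from the nuclei and vanishes at infinity. By the sub-mean inequality, it is at most $C\Pi_j$ on the sphere $\partial B(R_j,a/8)$. Outside these spheres, the maximum principle bounds it by $C\sum_j\pi_j(x)\Pi_j$, where $\pi_j$ is the harmonic measure of the $j$-th sphere.

The functions $\pi_j\ge0$ do not depend on $X$, and $\sum_j\pi_j\le1$. At most $C$ of the balls $B(R_j,a/8)$ meet $B(y,4)$. So for arbitrary $y$ we have $P_y\le\sum_jc_j\Pi_j$, with numbers $c_j\ge0$ independent of $X$ and $\sum_j c_j\le C$. ∎

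### A.2 Removal of an electron

We define a measurement that looks for an electron near $y$. Let $L\ge1$, $\chi_i=(1-|x_i-y|)_+$ and $s_y=\sum_i\chi_i^2$. Put
$$g_0=\sqrt{\frac L{L+s_y}},\qquad g_i=\frac{\chi_i}{\sqrt{L+s_y}},\qquad g=\Bigl(\sum_{i\ge1}g_i^2\Bigr)^{1/2},\qquad\sigma_0=g_0\sigma g_0,\qquad\sigma_1=g\sigma g.$$
The vector $(g_0,\dots,g_N)$ is the radial projection of $(\sqrt L,\chi_1,\dots,\chi_N)$ to the unit sphere. Therefore
$$|\nabla g_0|^2+|\nabla g|^2\le\sum_{i\ge0}|\nabla g_i|^2\le n_y/L.$$
Let $h$ be the binary entropy function. Then (3) gives
$$K[\sigma_0]+K[\sigma_1]\le K[\sigma]+\langle n_y\rangle_\sigma/L+T|\sigma|\,h(|\sigma_1|/|\sigma|).\tag{8}$$
Since $s_y=g^2(L+s_y)$ and $s_y\le n_y$, we also have
$$\langle s_y\rangle_\sigma\le L|\sigma_1|+\langle n_y\rangle_{\sigma_1}.\tag{9}$$

**Lemma A.3** (removal)**.** *Let $A_y=\int_{B(y,1)}|\phi-\mu|$. With $C$ independent of $L$,*
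$$\langle n_y+A_y\rangle_{\sigma_1}\le CM^{2/3}\bigl(b|\sigma_1|+K[\sigma_1]+\langle n_y\rangle_\sigma/L\bigr).$$

*Proof.* Consider $\tau=Ng_1\sigma g_1$ on $\mathcal H_1\otimes\mathcal H_{N-1}$. Both $\tau$ and $\sigma_1$ have the nonzero eigenvalues of $\sigma^{1/2}g^2\sigma^{1/2}$, so their entropies agree. They give equal expectations to symmetric functions. By (1),
$$\operatorname{tr}H_N\tau\le\operatorname{tr}H_N\sigma_1+\langle n_y\rangle_\sigma/L.$$

Let $\phi_1=V(x_1)-\sum_{i\ge2}|x_1-x_i|^{-1}$, so that $H_N\ge-\Delta_1-\phi_1+H_{N-1}-b$. Use subadditivity of entropy for $\tau$. Apply (4) to its first marginal and the definition of $F_{N-1}$ to its second. With (6), this gives
$$\langle\mu-\phi_1+v(x_1)\rangle_\tau\le K[\sigma_1]+\langle n_y\rangle_\sigma/L+Cb|\sigma_1|.\tag{10}$$

Let $k(x)=|x|^{-1}-(27-|x|^2)/54$ for $|x|<3$, and $k(x)=0$ otherwise. Then $0\le k(x)\le|x|^{-1}$, and $k(x)\ge2/27$ for $|x|\le2$. By Newton's theorem, the average of $\phi$ over $B(x_1,3)$ equals
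$$\phi_1-\sum_jZ_jk(x_1-R_j)+\sum_{i\ge2}k(x_1-x_i)-\tfrac12.$$
In the state $\tau$ we have $x_1\in B(y,1)$, hence $B(y,1)\subset B(x_1,3)\subset B(y,4)$. It follows that $\int_{B(x_1,3)}(\mu-\phi)\ge A_y-2P_y$. Consequently,
$$\mu-\phi_1+v(x_1)\ge\frac{A_y-2P_y}{36\pi}+\frac2{27}(n_y-1)-\frac12.$$
Insert this into (10) and bound $\langle P_y\rangle_{\sigma_1}$ by Lemma A.2. ∎

**Lemma A.4** (local electron number)**.** $M\le C$.

*Proof.* Lemma A.3, (8) and (9) give $s_y\preceq L+CM^{2/3}(1+M/L)$. Choose $L=M^{5/6}$. Since $n_y\le C\int_{B(y,2)}s_z\,dz$, we get $M\le CM^{5/6}$. ∎

### A.3 The lower bound on the potential

Put $\gamma=(q+1)/N$. Let $\Phi(z)$ be the average over $x\in B(z,1)$ of
$$V(x)-(1+\gamma)\sum_i|x-x_i|^{-1}.$$
It is at most the average of $\phi$, and differs from that average by at most $\frac32(q+1)$. The extra charge $\gamma$ will be used in Proposition A.6.

**Lemma A.5** (stopped random walk)**.** *There are constants $C_*,\Lambda$, depending only on the five parameters, such that for all $z$ and $\sigma$,*
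$$J_z[\sigma]:=\langle\Phi(z)\rangle_\sigma+\Lambda K[\sigma]\ge-(C_*b-\mu)_+|\sigma|.$$

*Proof.* Let $w(x)=e^{-|x|}/8\pi$, a probability density. A bar denotes the average over $y$ with density $w(y-z)$. For each $y$, form the states $\sigma_0,\sigma_1$ above, and set
$$p=\overline{|\sigma_1|},\qquad\kappa=\overline{K[\sigma_1]},\qquad\nu=\overline{\langle n_y\rangle_\sigma}.$$
These are finite by (8). We first prove the one-step inequality
$$J_z[\sigma]\ge\overline{J_y[\sigma_0]}+(\mu-C_*b)\,p.\tag{11}$$

*Step 1: the cost of localization.* The function $w$ varies by a bounded factor on unit balls. Hence $\sum_iw(z-x_i)$, $\overline{n_y}$ and $\overline{s_y}$ are comparable up to absolute constants. By (9) and Lemmas A.3 and A.4,
$$\nu\le C(Lp+bp+\kappa+\nu/L),$$
with $C$ independent of $L$. Fix $L$ to be a sufficiently large constant. Then
$$\nu/L\le\tfrac12\kappa+Cbp,\qquad\nu+\overline{\langle A_y\rangle_{\sigma_1}}\le C(bp+\kappa).\tag{12}$$
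Averaging (8) now gives
$$K[\sigma]\ge\overline{K[\sigma_0]}+\tfrac12\kappa-Cbp-T|\sigma|\,\overline{h(|\sigma_1|/|\sigma|)}.\tag{13}$$

*Step 2: the change of the potential.* A direct calculation gives
$$|x|^{-1}-(w*|\cdot|^{-1})(x)=e^{-|x|}\bigl(|x|^{-1}+\tfrac12\bigr).$$
The unit-ball average of this function lies between $cw$ and $Cw$. Therefore
$$\Phi(z)\ge\overline{\Phi(y)}+c\sum_jw(z-R_j)-C\sum_iw(z-x_i).$$
Split $\langle\Phi(y)\rangle_\sigma$ between $\sigma_0$ and $\sigma_1$. In the second part, use $\Phi(y)\ge\mu-A_y-C$. By (12), there is a constant $C_1$ with
$$\langle\Phi(z)\rangle_\sigma\ge\overline{\langle\Phi(y)\rangle_{\sigma_0}}+\mu p-C_1(bp+\kappa)+c|\sigma|\sum_jw(z-R_j).\tag{14}$$
Take $\Lambda=2C_1$ and add $\Lambda$ times (13) to (14). The terms with $\kappa$ cancel.

*Step 3: the cost in entropy.* Suppose $T>0$. Then $\sigma_1=0$ unless $y$ is within $\ell+1$ of a nucleus. For every $\delta>0$ there is $C_\delta$ with $h(t)\le\delta+C_\delta t$ on $[0,1]$. Hence
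$$|\sigma|\,\overline{h(|\sigma_1|/|\sigma|)}\le C\delta|\sigma|\sum_jw(z-R_j)+C_\delta p.$$
Choose $\delta$ so small that $\Lambda T_0$ times the first term is absorbed by the last term of (14). This proves (11).

*Step 4: iteration.* Let $w_0=|\cdot|^{-1}$ and $w_{t+1}=w*w_t$. We claim that for every integer $t\ge0$ and all $z,\sigma$,
$$J_z[\sigma]\ge-(C_*b-\mu)_+|\sigma|-(1+\gamma)\Bigl\langle\sum_iw_t(z-x_i)\Bigr\rangle_\sigma.$$
For $t=0$ this follows from $K\ge0$, $V\ge0$ and Newton's theorem. The induction step follows from (11), because $\overline{|\sigma_0|}+p=|\sigma|$ and $g_0^2\le1$.

The Fourier transform of $w$ is $(1+|\xi|^2)^{-2}$. Thus, for $t\ge1$,
$$\sup w_t\le C\int|\xi|^{-2}(1+|\xi|^2)^{-2t}\,d\xi.$$
This tends to zero as $t\to\infty$, which proves the lemma. ∎

We can now remove assumption (6). The argument does not assume that $F_N$ is convex in $N$.

**Proposition A.6** (linear bounds)**.** *For every $b$-regular perturbation the following hold.*

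***(a)*** *$I_N\le Cb$ for $N\ge\max\{1,Q-q\}$.*

***(b)*** *$I_N\ge-Cb$ for $1\le N\le Q+q+1$.*

***(c)*** *If $N\ge1$ and $|N-Q|\le q$, then $\langle Y_y\rangle_\sigma\le C(b|\sigma|+K[\sigma])$ for all $y,\sigma$.*

*Proof.* **(a)** Put $\mu=C_*b$, and suppose that $I_N>\mu$ for some $N$ in the stated range. For fixed $G,\Omega,W$, we have $F_N\to+\infty$ as $N\to\infty$. Indeed, the electron repulsion is at least $\binom N2/\operatorname{diam}\Omega$, and the remaining terms together are bounded below linearly in $N$.

After increasing $N$, we may therefore assume $I_N>\mu\ge I_{N+1}$. Then (6) holds. In an equilibrium state, Lemma A.5 gives $\langle\Phi(z)\rangle\ge0$ for all $z$. But $|z|\langle\Phi(z)\rangle\to Q-N-q-1<0$ as $|z|\to\infty$, a contradiction.

**(b)** Let $t=C_2b$, with a large constant $C_2\ge1$. A one-electron trial function in $B(R_1,a/2)$ gives $I_1\ge-t$. If the bound $I_N\ge-t$ fails in the stated range, then $I_N\ge-t>I_{N+1}$ for some $1\le N\le Q+q$.

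For this $N$, assumption (6) holds with $\mu=0$ and with $t$ in place of $b$. By Lemma A.4 and (7), an equilibrium state has $\langle D_y\rangle\le Ct$ for all $y$.

The mean potential $\langle\phi(x)\rangle$ is subharmonic away from the nuclei. For $x\in\partial B(R_j,a/8)$, average Lemma A.1, with the original $b$, over $y\in B(x,a/8)$. By (5) and Jensen's inequality,
$$\langle\phi(x)\rangle\le-t+b+Ct^{2/3}\le-8(q+1)/a,$$
provided $C_2$ is large. So the subharmonic function $\langle\phi(x)\rangle+(q+1)/|x-R_1|$ is nonpositive on all these spheres, and it vanishes at infinity. It is therefore nonpositive outside the spheres. Multiplying by $|x|\to\infty$ gives $Q-N+q+1\le0$, a contradiction.

**(c)** By (a) and (b), assumption (6) holds with $\mu=0$ and with $Cb$ in place of $b$. We have
$$\int_{B(y,1)}|\phi|\le2P_y-\tfrac{4\pi}3\Phi(y).$$
Lemmas A.2, A.4 and A.5 bound the expectation of the right side. Cover $B(y,4)$ by boundedly many unit balls, and use (7) for $D_y$. ∎

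### A.4 From linear bounds to the local energy

We return to the unperturbed Hamiltonian. **Theorem 3.3(a)** is Proposition A.6(a,b) with $W=0$ and $b=1$.

Let $|N-Q|\le q$. If $N=0$, there are at most $q$ nuclei and Theorem 3.3(b) is immediate. So assume $N\ge1$, fix $y$, and write $Y=Y_y$.

**Lemma A.7** (quadratic bound)**.** *If $|\sigma|=1$, then $\langle Y^2\rangle_\sigma\le C(1+K[\sigma])$.*

*Proof.* The function $Y$ is bounded for each $N$, and adding an electron changes it by at most $C$. Thus $W=-tY$ is $Ct$-regular for $t\ge1$. Let $\Gamma_t$ be an equilibrium state of $H_N-tY$. Proposition A.6(c) for this Hamiltonian gives $\langle Y\rangle_{\Gamma_t}\le Ct$. By minimality of $\Gamma_t$,
$$K[\sigma]-t\langle Y\rangle_\sigma\ge K[\Gamma_t]-t\langle Y\rangle_{\Gamma_t}\ge-Ct^2.$$
Taking $t=(1+K[\sigma])^{1/2}$ gives
$$\langle Y\rangle_\sigma^2\le C(1+K[\sigma]).\tag{15}$$

Next, $|\nabla_iY|\le C(1+|x_i-y|)^{-2}$, so $|\nabla Y|^2\le CY$. Choose finitely many Lipschitz functions $g_k$ of $\log Y$, indexed by $k\ge0$, with $\sum g_k^2=1$ and $\sum|\nabla g_k|^2\le C$, such that $g_k$ is supported where $2^{k-1}\le Y\le2^{k+1}$.

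Let $\sigma_k=g_k\sigma g_k$. Since $Y$ varies by a factor of at most 4 on the support of $g_k$, applying (15) to $\sigma_k/|\sigma_k|$ gives $\langle Y^2\rangle_{\sigma_k}\le C(|\sigma_k|+K[\sigma_k])$. Sum over $k$ and use (3). The entropy term is at most $T_0\sum(k+1)|\sigma_k|\le C\langle Y\rangle_\sigma$, which (15) controls. ∎

*Proof of Theorem 3.3(b).* We remove all electrons near $y$ at once, using Fock-space localization as in Hainzl et al. (2009). Choose smooth $\eta,\zeta$ with $\eta^2+\zeta^2=1$ and gradients bounded by $C$, such that $\eta=1$ on $B(y,1)$ and $\eta$ is supported in $B(y,2)$. Define
$$A_k=\binom Nk^{1/2}\prod_{i\le k}\eta(x_i)\prod_{i>k}\zeta(x_i)\;:\;\mathcal H_N\to\mathcal H_k\otimes\mathcal H_{N-k},\qquad\sigma_k=A_k\sigma A_k^*.$$
Then $\sum_kA_k^*A_k=1$, and $k\le CY$ wherever $A_k\neq0$.

The total localization error in (1) is $\langle\sum_i(|\nabla\eta|^2+|\nabla\zeta|^2)(x_i)\rangle_\sigma\le C\langle Y\rangle_\sigma$. The last sum in (2) is at most $\sum(k+1)|\sigma_k|\le C\langle Y\rangle_\sigma$. Let $\sigma_k',\sigma_k''$ be the two marginals of $\sigma_k$. By subadditivity,
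$$K[\sigma]+C\langle Y\rangle_\sigma\ge\sum_k\Bigl(\operatorname{tr}H_N\sigma_k-TS(\sigma_k')-TS(\sigma_k'')-F_N|\sigma_k|\Bigr).\tag{16}$$

With $\phi''(x)=V(x)-\sum_{i>k}|x-x_i|^{-1}$, decompose
$$H_N=\sum_{i\le k}\bigl(-\Delta_i-\phi''(x_i)\bigr)+\sum_{i<l\le k}|x_i-x_l|^{-1}+H_{N-k}.$$
We estimate the terms of (16) as follows.

- Let $x\in B(y,2)$. By Newton's theorem, $\phi''(x)-v(x)$ is at most the average of $\phi''$ over $B(x,1)$, which is at most $CY+\frac32k$. Hence $\sum_{i\le k}\phi''(x_i)\le\sum_{i\le k}v(x_i)+CY^2$ wherever $A_k\ne0$.
- By subadditivity and (4), half of the kinetic energy of the first $k$ electrons absorbs $TS(\sigma'_k)$ and $\sum_{i\le k}v(x_i)$, up to an error $Ck|\sigma_k|$.
- By Theorem 3.3(a), $\operatorname{tr}H_{N-k}\sigma_k''-TS(\sigma_k'')\ge F_{N-k}|\sigma_k|\ge(F_N-Ck)|\sigma_k|$.

Write $\eta_i=\eta(x_i)$. Summing over $k$ gives
$$\frac12\sum_i\operatorname{tr}\bigl(-\Delta_i\,\eta_i\sigma\eta_i\bigr)+\Bigl\langle\sum_{i<l}\frac{\eta_i^2\eta_l^2}{|x_i-x_l|}\Bigr\rangle_\sigma\le K[\sigma]+C\langle Y^2\rangle_\sigma.$$
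By Lemma A.7, this bounds the kinetic and electron-electron parts of $\mathcal E_y[\sigma]$. The electron-nucleus part is at most $\langle\sum_i\eta_i^2v(x_i)\rangle_\sigma$, which is now bounded by (4). The nucleus-nucleus part is at most $C$ by separation. ∎

## B PROOFS OF THE CONTINUITY RESULTS FROM SECTION 4

**Lemma B.1** (moving the nuclei)**.** *There is a constant $0<c_0\le a/4$ with the following property. For every $G,\Omega,N$, there are vector-valued quadratic forms $\mathcal A_j$ with $|\mathcal A_j[\psi]|\le C\mathcal E_{R_j}[\psi]$ such that, whenever $\max_j|u_j|\le c_0$, some unitary $U$ on $\mathcal H_N$ satisfies*
$$H_N(G+u)[U\psi]\le H_N(G)[\psi]+\sum_ju_j\cdot\mathcal A_j[\psi]+C\sum_j|u_j|^2\,\mathcal E_{R_j}[\psi]$$
*for all $\psi$ in the form domain.*

*Proof.* Fix $\vartheta\in C_c^\infty(B(0,a/4))$ with $\vartheta(0)=1$. Put $\xi(x)=\sum_j\vartheta(x-R_j)u_j$, and choose $c_0$ so that $\xi$ is $\frac12$-Lipschitz.

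For $0\le s\le1$, the diffeomorphism $x\mapsto x^s=x+s\xi(x)$ preserves each ball $B_j=B(R_j,a/4)$ and fixes all other points. It therefore preserves $\Omega$, and it sends $R_j$ to $R_j+su_j$. Let $U$ be the unitary change of variables induced at $s=1$.

*Kinetic energy.* In the old variables, the kinetic energy of $U\psi$ is $\sum_i\int|\mathsf M(x_i)\nabla_i\psi+\mathsf m(x_i)\psi|^2$, where
$$\mathsf M=(1+D\xi)^{-\mathsf T},\qquad\mathsf m=-\tfrac12\mathsf M\,\nabla\log\det(1+D\xi).$$
On $B_j$ these coefficients depend only on $u_j$, with first and second derivatives bounded by $C$. Elsewhere they equal $1$ and $0$. Taylor's formula gives an expansion of the required form.

*Short-range interaction.* Index all particles, including the nuclei, by $\alpha$, with positions $x_\alpha$ and charges $e_\alpha$. Let $\omega$ be a smooth radial probability density supported in $B(0,a/8)$. Split the Coulomb kernel as
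$$|x|^{-1}=k_{\rm s}(x)+k_{\rm l}(x),\qquad k_{\rm l}=\omega*\omega*|\cdot|^{-1}.$$
Then $k_{\rm s}$ vanishes for $|x|\ge a/4$, and $|\nabla^nk_{\rm s}(x)|\le C|x|^{-1-n}$ for $n\le2$.

The term $k_{\rm s}(x_\alpha^1-x_\beta^1)$ can depend on $u$ only if both points lie in one ball $B(R_j,a/2)$. In that case its argument is $x_\alpha-x_\beta+tu_j$, with a scalar $|t|\le C|x_\alpha-x_\beta|$ independent of $u$. The argument has length at least $\frac12|x_\alpha-x_\beta|$. So the first and second derivatives in $u_j$ are bounded by $C/|x_\alpha-x_\beta|$, and their sums over pairs are bounded by $CU_{R_j}$.

*Long-range interaction.* Up to a constant independent of $u$, the remaining energy is $\mathcal G(1)$, where
$$\mathcal G(s)=\tfrac12\sum_{\alpha,\beta}e_\alpha e_\beta\,k_{\rm l}(x^s_\alpha-x^s_\beta).$$
Put $\phi^s(x)=\sum_\beta e_\beta k_{\rm l}(x-x_\beta^s)$ and $\xi_\alpha=\xi(x_\alpha)$.

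Since $\phi^0=\phi*\omega*\omega$, we have $|\nabla\phi^0|+|\nabla^2\phi^0|\le CY_{R_j}$ on $B_j$. Since $|\nabla^3k_{\rm l}(x)|\le C(1+|x|)^{-4}$, on $B_j$ we also have
$$|\nabla^2\phi^s-\nabla^2\phi^0|\le C\sum_\beta(1+|x_\beta-R_j|)^{-4}\le CY_{R_j}.$$
The ball $B_j$ contains at most $CY_{R_j}$ particles. Thus $\mathcal G'(0)=\sum_\alpha e_\alpha\xi_\alpha\cdot\nabla\phi^0(x_\alpha)$ is linear in $u$, and the coefficient of $u_j$ has size at most $CY_{R_j}^2$.

With the vector field $\mathsf p=\sum_\alpha e_\alpha\xi_\alpha\,\omega(\cdot-x_\alpha^s)$, the second derivative is
$$\mathcal G''(s)=\sum_\alpha e_\alpha\,\xi_\alpha\cdot\nabla^2\phi^s(x_\alpha^s)\,\xi_\alpha+\iint\frac{\operatorname{div}\mathsf p(x)\operatorname{div}\mathsf p(x')}{|x-x'|}\,dx\,dx'.$$
By Plancherel's theorem, the double integral is at most $4\pi\|\mathsf p\|_2^2$. The contributions to $\mathsf p$ from different balls $B_j$ have disjoint supports. Hence $\mathcal G''(s)\le C\sum_j|u_j|^2Y_{R_j}^2$.

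Apply Taylor's formula to $\mathcal G$, integrate against $|\psi|^2$, and add the three contributions. ∎

*Proof of Theorem 4.2.* It suffices to treat bounded $\Omega$. An unbounded container occurs only at $T=0$, where we exhaust it by the sets $\Omega\cap B(0,n)$. All min-max values converge, because compactly supported functions form a core. The constants are uniform in $n$, and the bounded vectors $f_j$ converge along a subsequence.

**Part (b).** Let $\Gamma$ be an equilibrium state for $G$. Theorem 3.3(b) gives $\mathcal E_{R_j}[\Gamma]\le C$ for every $j$. The state $U\Gamma U^*$ has the same entropy as $\Gamma$. Use it as a trial state for $G+u$, and apply Lemma B.1 with $f_j=-\mathcal A_j[\Gamma]$.

For small $\varepsilon_0$, the system $(G+u,\Omega)$ is admissible with parameters $a/2$ and $\ell+1$. So we may exchange the roles of $G$ and $G+u$, which gives
$$|F_N(G+u)-F_N(G)|\le C\sum_j|u_j|\qquad\text{if }\max_j|u_j|\le\varepsilon_0.\tag{17}$$

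**Part (c).** Put $s=\sum_j|u_j|$. For normalized $\psi$, Lemma B.1, Theorem 3.3(b) and (17) give
$$1+H_N(G+u)[U\psi]-F_N(G+u)\le(1+Cs)\bigl(1+H_N(G)[\psi]-F_N(G)\bigr).$$
By the min-max principle, $1+e_k(G+u)\le e^{Cs}(1+e_k(G))$. Exchange $G$ and $G+u$ for the opposite bound.

**Part (a).** Take an optimal matching and unmatch all pairs at distance greater than $\varepsilon_0$. This multiplies the cost by at most $2/\varepsilon_0$. If every atom is still matched, (17) applies. Otherwise the new cost is at least 1. By Theorem 3.3(a), we may then replace $N,N'$ by $Q,Q'$ at an additive cost $C$.

Transform $G$ into $G'$ in three stages.

1. Move the matched atoms to their positions in $G'$.
2. Insert the unmatched atoms of $G'$ one at a time. With each insertion, delete the unmatched atom of $G$ at distance less than $a/2$ from the new atom, if one remains. There is at most one such atom.
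3. Delete the remaining unmatched atoms of $G$ one at a time.

All intermediate molecules are $a/2$-separated. During the first two stages, every original position of $G$ has an atom within distance 1. During the third, the molecule contains $G'$. So $\Omega$ stays admissible with parameters $a/2$ and $\ell+1$.

The first stage is controlled by (17). It remains to show that each later step changes the free energy of the neutral molecule by at most $C$.

Consider a step $G_1\to G_2$ that deletes $(R,Z)$ and inserts $(R',Z')$, where either operation may be absent. Let $\phi^\circ$ be the potential of the electrons and the common nuclei. At a fixed electron number,
$$H_N(G_2)-H_N(G_1)=Z'\phi^\circ(R')-Z\phi^\circ(R).$$
For $x\in\{R,R'\}$, the common nuclei are at distance at least $a/2$ from $x$. Comparing $\phi^\circ(x)$ with its average over $B(x,1)$ gives
$$|\phi^\circ(x)|\le CY_x+\sum_{i:\,|x_i-x|<1}|x_i-x|^{-1},$$
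where $Y_x$ refers to $G_1$. By the Sobolev inequality on $B(x,1)$, the expectation of the right side is at most $C\mathcal E_x$.

Use a neutral equilibrium state of $G_1$ as a trial state for $G_2$. Theorem 3.3(b) gives $F_{Q_1}(G_2)\le F_{Q_1}(G_1)+C$. Since $|Q_1-Q_2|\le Z_{\max}$, Theorem 3.3(a) with $q=Z_{\max}$ gives $F_{Q_2}(G_2)\le F_{Q_1}(G_2)+C$. The same argument applies with $G_1,G_2$ exchanged. The number of steps is at most the number of unmatched atoms, which proves (a). ∎

*Proof of Corollary 4.3.* **(a)** For the first four properties, apply Theorem 4.2(a) with $N-Q\in\{-1,0,1\}$ and minimize over isometries.

For the vibrational free energy, fix an alignment and a matching. Couple the random displacements $u,u'$ so that matched atoms receive the same vector. The cost of the matching is unchanged, and the displaced molecules are $a/2$-separated. Hence $|E(G+u)-E(G'+u')|$ is always at most $C$ times that cost. This bound survives exponentiating, averaging and taking $-\tau\log$.

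**(b)** Let $\varepsilon$ be the value of SBM, and put $\delta=\operatorname{diam}G$ and $\theta=\theta(G)=\delta/s\ge1$. Choose atoms $p_0,\dots,p_3$ attaining $s$. Let $x\mapsto x'$ be the corresponding bijection $G\to G'$, and translate so that $p_0=p_0'=0$. By (a), it suffices to align the molecules so that $|x-x'|\le36\theta^2\varepsilon$ for every atom.

If $\varepsilon>\delta$, then $|x-x'|\le2\delta+\varepsilon\le3\varepsilon$. So let $\varepsilon\le\delta$. Squared distances to the four atoms change by at most $3\delta\varepsilon$, and therefore $|x\cdot p_i-x'\cdot p_i'|\le\frac92\delta\varepsilon$.

By polar decomposition, after orthogonal transformations of the two molecules, the matrices $\mathsf P=(p_1,p_2,p_3)$ and $\mathsf P'=(p_1',p_2',p_3')$ are symmetric and positive semidefinite. Then
$$|\mathsf Px-\mathsf P'x'|\le8\delta\varepsilon,\qquad\|\mathsf P^2-\mathsf P'^2\|_{\rm F}\le14\delta\varepsilon.$$
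Take unit eigenvectors of $\mathsf P$ and $\mathsf P'$, with eigenvalues $\alpha\ge s$ and $\beta\ge0$. Between these vectors, the matrix element of $\mathsf P^2-\mathsf P'^2$ is $\alpha+\beta$ times that of $\mathsf P-\mathsf P'$. Hence $\|\mathsf P-\mathsf P'\|_{\rm F}\le14\theta\varepsilon$. Since $|x'|\le2\delta$,
$$s|x-x'|\le|\mathsf P(x-x')|\le8\delta\varepsilon+28\theta\delta\varepsilon.$$
This gives $|x-x'|\le36\theta^2\varepsilon$. ∎
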